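# Optimal Rates for Continuum-Armed Reinforcement Learning with Smoothness Only at the Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic control with horizon $H$, arbitrary states and actions in $[0,1]^d$. In each state, the optimal action-value function is assumed to satisfy the two conditions that Auer, Ortner and Szepesvári introduced for bandits: smoothness of order $\alpha$ at the maximum, and a bound of order $\beta$ on the volume of near-optimal actions. Let $\zeta=d/\alpha-\beta$. Given only a finite class containing the optimal policy, we show that the minimax regret in $T$ episodes is $T^{(1+H\zeta)/(2+H\zeta)}$ up to logarithmic factors. Non-degenerate maxima thus give square-root regret for every fixed horizon, with no assumption on the dynamics and no model of the values. If the class also contains the optimal state values and the transitions have bounded densities, the bandit rate $T^{(1+\zeta)/(2+\zeta)}$ is attained, with polynomial dependence on $H$. Our lower bounds show that neither of these two extra requirements can be dropped. The results are statistical: the algorithm is not computationally efficient.

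## 1 Introduction

We consider episodic control problems with horizon $H$, a standard Borel state space, and action set $[0,1]^d$. An episode starts in a state $S_1\sim P_0$. In step $h=1,\dots,H$ the learner sees $S_h$, picks an action $A_h$, and receives a reward and a next state $(r_h,S_{h+1})\sim P_h(\cdot|S_h,A_h)$. The environment $\mathcal E=(P_0,\dots,P_H)$ is unknown. Rewards are non-negative, and from any state onwards they sum to at most 1.

Let $V_h^*$ and $Q_h^*$ be the optimal value functions, with $V^*_{H+1}=0$, and let $\pi^*$ be an optimal policy. All three are assumed measurable. The *gap* of an action is
$$\Delta_h(s,a)\triangleq V_h^*(s)-Q_h^*(s,a).$$
With $V^*(\mathcal E)\triangleq\mathbb E[V_1^*(S_1)]$, the regret after $T$ episodes is
$$R_T\triangleq T\,V^*(\mathcal E)-\sum_{t=1}^T\sum_{h=1}^H r_{t,h}.$$
Partially observed problems are included by taking histories as states.

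With one state and $H=1$ this is the continuum-armed bandit problem [2,3]. Auer, Ortner and Szepesvári [1] found that its difficulty is decided at the maximum alone. Suppose that the gap grows at most like the $\alpha$-th power of the distance from the maximizer, and that the $u$-optimal actions have volume $O(u^\beta)$. Put
$$\zeta\triangleq d/\alpha-\beta .$$
They proved, for $d=1$, that the optimal regret is $T^{(1+\zeta)/(2+\zeta)}$ up to logarithms. Non-degenerate maxima have $\zeta=0$ and give square-root regret. The zooming and near-optimality dimensions [4,5] play the role of $\zeta$ in general spaces.

Such a local theory would be especially useful in control, where $Q^*$ inherits the irregularities of the dynamics. The known bounds rely on global structure instead. Adaptive discretization needs $Q^*$ to be Lipschitz in both state and action [6,7]. Work on low-rank models with continuous actions uses smoothness in the action throughout the domain [8]. Growth and margin conditions on $Q^*$ have recently been used to bound the suboptimality of a learned policy [9], and in regret bounds for controlled diffusions [10].

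An alternative is to model only the policy. For $K$ actions and a class $\Pi$, importance weighting of trajectories [11] combined with Exp4 [12] gives regret $O(\sqrt{K^HT\ln|\Pi|})$. After discretization this becomes $T^{1-1/(2+Hd/\alpha)}$, and $\beta$ plays no role. For $H=1$, Krishnamurthy et al. [13] improve on discretization when the near-optimal *policies* use few distinct actions. The conditions of [1] do not control this quantity, because a policy that errs only in a rare state may err there by any amount.

In this paper we determine the optimal rates when the conditions of [1] are imposed on $Q^*$ state by state. The answer depends on what the learner's hypotheses say about the maxima.

- If they give only the *location* of each maximum, the optimal exponent of $T$ is $(1+H\zeta)/(2+H\zeta)$. Hence the horizon enters the exponent exactly when $\alpha\beta<d$. For non-degenerate maxima, the rate $T^{1-1/(2+Hd/2)}$ of discretization improves to $\tilde O(\sqrt T)$.
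- If they also give its *height* $V_h^*(s)$, and the transitions have bounded densities, the optimal exponent is $(1+\zeta)/(2+\zeta)$ for every horizon.

Bounded densities are a classical assumption in approximate dynamic programming [14]. Online results under coverage conditions of this kind also use Bellman completeness [15] or resets [16], while [17] assumes low Bellman rank. We need none of these.

The proof rests on three observations. First, the two conditions imply a system of linear inequalities for the gaps, and these survive averaging over states and environments. Second, any gap function obeying these inequalities can be tested against an arbitrary estimate with effectively $\tilde O(\varepsilon^{-\zeta})$ actions. Third, although an average of environments is not Markov, a fixed-point argument gives an exploration policy under which it may be treated as Markov.

The surrounding tools are known. We use the information-ratio method [18] and exploration by optimization [19,20], with environments grouped by hypothesis as in [21]. States are aggregated by their hypothesized values, following [22]. Exploratory policies are mixed by inverse gap weighting and an optimal design, as in [23].

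## 2 Problem Setup and Algorithm

Throughout, $\|\cdot\|$ is the maximum norm and $m$ is Lebesgue measure. The first assumption says that a small error in the optimal action is cheap.

**Assumption 1.** *There are $L\ge1$, $\alpha>0$ and numbers $\ell_h(s)\in[0,L]$ such that for all $h,s,a$,*
$$\Delta_h(s,a)\le \ell_h(s)\,\|a-\pi_h^*(s)\|^\alpha .$$

The second says that few other actions are nearly as good.

**Assumption 2.** *There are $M\ge1$ and $0\le\beta\le d/\alpha$ such that for all $h,s$ and $u>0$,*
$$m\big(\{a:\Delta_h(s,a)<\ell_h(s)\,u\}\big)\le Mu^\beta .$$

For constant $\ell_h(s)$ these are the conditions of [1], up to rescaling $M$. A varying scale allows states in which the action matters little or not at all. The restriction $\beta\le d/\alpha$ is automatic once some $\ell_h(s)$ is positive.

The learner is given a finite set $\Phi$ of at least two hypotheses. We consider two settings.

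**Setting P:** A hypothesis $\phi$ is a measurable policy $\pi$. Nothing is assumed about the transitions.

**Setting V:** A hypothesis $\phi$ is a pair $(\pi,v)$, where each $v_h$ is a measurable function of the state with finitely many values in $[0,1]$. In this setting we also require the following.

**Assumption 3.** *There are a known probability measure $\mu$ and a known $C\ge1$ such that the law of $S_1$, and the law of $S_{h+1}$ given any state and action at step $h<H$, are at most $C\mu$.*

This holds for every finite state space, and for $S_{h+1}=F_h(S_h,A_h)+W_h$ with standard Gaussian $W_h$ and any measurable $F_h$ with a known bound. It involves no continuity.

As in [1], the algorithm selects a cell and then draws its action uniformly from that cell. Fix an integer $J\ge1$ and numbers $K\ge1$ and $0<\varepsilon\le1/2$. Partition $[0,1]^d$ into dyadic *cells* of side $2^{-J}$. For a cell $k$, let
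$$\{k\}=I_0(k)\subset I_1(k)\subset\dots\subset I_J(k)$$
be the dyadic cubes containing it, viewed as sets of cells. If $\Delta$ is a vector indexed by cells, $\Delta(U)$ denotes its average over a set $U$.

**Definition 1.** *A vector $\Delta$ with entries in $[0,1]$ is* regular at $k$ *if $\Delta(k)\le\varepsilon$ and, for $j=1,\dots,J$,*
$$\Delta(U)\ge 64H\big(\Delta(I_j(k))-\varepsilon\big)\qquad\text{whenever }|U|\ge K\,|I_{j-1}(k)|. \tag{1}$$

Thus a set much larger than a cube around $k$ is much worse on average. The vectors regular at $k$ form a compact convex set containing zero.

A pair $(\phi,\mathcal E)$ is *consistent* if, for all $h$ and $s$, the vector of cell averages of $\Delta_h(s,\cdot)$ is regular at the cell containing $\pi_h(s)$. In Setting V, consistency also requires Assumption 3 and $|v_h(s)-V_h^*(s)|\le\varepsilon$ for all $h,s$.

The algorithm keeps only a finite record of each episode. The *label* $\psi_h(s)$ lists, for every $\phi\in\Phi$, the cell containing $\pi_h(s)$, and in Setting V also the number $v_h(s)$. Writing $k_h$ for the cell chosen in step $h$, define the *summary*
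$$Z_h\triangleq\begin{cases}(\psi_1(S_1),k_1,\dots,k_{h-1},\psi_h(S_h))&\text{in Setting P},\\ \psi_h(S_h)&\text{in Setting V}.\end{cases}$$
Let $\mathcal Z_h$ be the finite set of all such sequences or labels. The reward $r_h$ is replaced by a random bit $Y_h$ with mean $r_h$. The *record* of the episode is $O=(Z_h,k_h,Y_h)_{h\le H}$.

A *plan* is a randomized rule that chooses each $k_h$ from the record so far. We identify it with the vector $p$, where $p(o)$ is the product of the probabilities of its choices along $o$. Plans form a compact convex set. We have $\mathbb P(O=o)=p(o)\mathcal E(o)$ for a factor $\mathcal E(o)\ge0$ that does not depend on $p$.

Let $q$ be a positive distribution on $\Phi$. An *update* assigns to each record $o$ a distribution $q'(\cdot|o)$ on $\Phi$ with $q'(\cdot|o)\ge q/2$. For $\gamma>0$ put
$$F_q(p,q';\phi,\mathcal E)\triangleq V^*(\mathcal E)-\mathbb E_{p,\mathcal E}\Big[\sum_{h=1}^HY_h+\gamma\ln\frac{q'(\phi|O)}{q(\phi)}\Big]. \tag{2}$$
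This is the regret of one episode, less a credit for the weight gained by $\phi$. The algorithm in Figure 1 minimizes its worst case.

> **Parameters:** $\Phi,J,K,\varepsilon,\gamma$
> **Initialization:** Let $q_1$ be uniform on $\Phi$.
> **Loop:** For $t=1,\dots,T$:
> - Choose a plan $p$ and an update $q'$ minimizing the supremum of $F_{q_t}(p,q';\phi,\mathcal E)$ over all consistent pairs.
> - Play one episode, choosing cells by $p$ and actions uniformly within the chosen cells.
> - Observe the record $O$ and set $q_{t+1}=q'(\cdot|O)$.

**Fig. 1.** Exploration by optimization over cells

Section 3 bounds the regret for arbitrary values of the parameters, and Section 4 derives the rates by tuning them. The lower bounds are in Section 5.

## 3 Bounds on the Expected Regret

The bounds involve the quantities
$$\bar K\triangleq3K\log_2(H/\varepsilon),\qquad N\triangleq\begin{cases}2\bar K^H&\text{in Setting P},\\ 2HC\bar K&\text{in Setting V}.\end{cases}$$

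### 3.1 Bounds for a Single State

We first relate the assumptions to regularity.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and put $w\triangleq\frac12(\varepsilon/L)^{1/\alpha}$. Suppose that $2^{-J}\le w$ and*
$$K\ge 2\cdot4^dM(128H)^\beta(L/\varepsilon)^\zeta. \tag{3}$$
*If $\|\pi_h(s)-\pi^*_h(s)\|\le w$, then the cell averages of $\Delta_h(s,\cdot)$ are regular at the cell containing $\pi_h(s)$.*

*Proof.* Write $\ell=\ell_h(s)$, and let $r$ be the side of $I_j$. All points of $I_j$ are within $r+w$ of $\pi^*_h(s)$. If $r\le w$, then $\Delta(I_j)\le L(2w)^\alpha=\varepsilon$. This proves the condition on $I_0$, and also (1) for such $j$.

If $r>w$, then $\Delta(I_j)\le\ell(2r)^\alpha$ and $(2r)^\alpha\ge\varepsilon/L$. Put $u=128H(2r)^\alpha$. Since $d=\alpha\beta+\alpha\zeta$, a set $U$ as in (1) has volume at least
$$K(r/2)^d\ge K4^{-d}(2r)^{\alpha\beta}(\varepsilon/L)^\zeta\ge2Mu^\beta .$$
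By Assumption 2, the gap is at least $\ell u$ on at least half of this volume. Hence $\Delta(U)\ge\ell u/2\ge64H\,\Delta(I_j)$. □

The next lemma reduces the continuum to $\bar K$ effective actions. In its application, $g$ is the gap vector of an estimated model and $e$ is the error in the estimated state value. Then $e-\Delta+g$ is the error in the action values. The lemma finds a distribution $\omega$ on which this error is nearly as large as $|e|$, with a surplus proportional to the estimated cost of playing $\omega$. No regularity of $g$ is needed. We write $\omega(\cdot)$ for averages under $\omega$.

**Lemma 2.** *Let $g$ be a vector with entries in $[0,H]$ and minimum $0$. There is a vector $\rho\ge0$ with $\sum_k\rho(k)\le\bar K$ that has the following property. For every $\Delta$ that is regular at some cell and every real $e\le1$, some probability vector $\omega\le\rho$ satisfies*
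$$\omega\big(|e-\Delta+g|\big)\ge\Big(1-\frac1{2H}\Big)|e|+\frac12\,\omega(g)-2\varepsilon. \tag{4}$$

*Proof.* Call the numbers $8\varepsilon2^i$, $i=0,1,\dots$, *levels*. For a level $\eta$ let $B_\eta=\{k:g(k)\le\eta\}$. Let $B_\eta^+$ be the union of all dyadic cubes $I$ with $|I\cap B_\eta|\ge|I|/2$. Then $B_\eta\subset B_\eta^+$. The maximal cubes in this union are disjoint, so $|B_\eta^+|\le2|B_\eta|$. Choose $k_0$ with $g(k_0)=0$ and set
$$\rho\triangleq\mathbb I_{\{k_0\}}+\sum_{\text{levels }\eta\le4H}\frac{K}{|B_{2\eta}|}\,\mathbb I_{B_{2\eta}^+}.$$
The sum has at most $\log_2(H/\varepsilon)$ terms, so $\rho$ has mass at most $\bar K$.

If $e\le0$, the point mass at $k_0$ satisfies (4). So let $e>0$, and let $\Delta$ be regular at $k$. For a level $\eta$, let $I(\eta)$ be the largest cube $I_j(k)$ with $\Delta(I_j(k))\le\eta/4$. It exists because $\Delta(k)\le\varepsilon$, and it grows with $\eta$. Call $\eta$ *deficient* if fewer than half of the cells of $I(\eta)$ lie in $B_\eta$. No level $\eta\ge H$ is deficient.

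Let $\eta_0$ be the largest level not exceeding $\max\{2e/H,8\varepsilon\}$. Let $\eta$ be the largest deficient level that is at least $\eta_0$, or $\eta=\eta_0$ if there is none. Then $\eta\le4H$ and $e<H\eta$. Moreover $2\eta$ is not deficient, so
$$I(\eta)\subset I(2\eta)\subset B_{2\eta}^+. \tag{5}$$

a) Suppose $|B_{2\eta}|>K|I(\eta)|$. Take $\omega$ uniform on $B_{2\eta}$, so that $\omega\le\rho$ and $\omega(g)\le2\eta$. The cube $I(\eta)$ is not the whole domain, and the average of $\Delta$ over its parent exceeds $\eta/4$. By (1), $\omega(\Delta)\ge64H(\eta/4-\varepsilon)\ge8H\eta$. Therefore
$$\omega(\Delta-e-g)\ge8H\eta-H\eta-2\eta\ge e+\omega(g)/2 .$$

b) Suppose $|B_{2\eta}|\le K|I(\eta)|$. Take $\omega$ uniform on $I(\eta)$. Then $\omega\le\rho$ by (5), and
$$\omega(e-\Delta+g)\ge e-\eta/4+\omega(g).$$
If $\eta$ is deficient, then $\omega(g)\ge\eta/2$, and (4) follows. Otherwise $\eta=\eta_0$, so $\eta/4\le e/(2H)+2\varepsilon$, and (4) follows again. □

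### 3.2 Bounds for a Reference Model

To account for the initial state, add a step $0$ with one summary, one action and $Y_0=0$. Let $\mathcal Z_{H+1}$ be a singleton. A *reference model* $\bar P$ consists of kernels $\bar P_h(y,z'|z,k)$, $0\le h\le H$, for the bit and the next summary. In Setting P we require that $z'$ extends $(z,k)$ for $1\le h<H$. In Setting V we require that $\bar P_h(z'|z,k)\le C\mu(\psi_{h+1}^{-1}(z'))$ for $0\le h<H$. These conditions constrain each row separately, and they define a non-empty compact convex set.

A *flow* $f$ of $\bar P$ lists the probabilities $f_h(z,k)$ of visiting $(z,k)$ in step $h$ under some Markov policy $\sigma_h(k|z)$. Equivalently, it is a non-negative solution of
$$f_0=1,\qquad\sum_{k'}f_{h+1}(z',k')=\sum_{z,k}f_h(z,k)\bar P_h(z'|z,k)\quad(0\le h<H). \tag{6}$$
The expected sum of the bits is denoted by $\mathrm{val}(f)$ and is linear in $f$. Below, a sum without indices runs over all $(h,z,k)$.

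**Lemma 3.** *Let $\bar P$ be a reference model and $\theta>0$. For each $\phi$ in a subset of $\Phi$, let $V_{\phi,h}:\mathcal Z_h\to[0,1]$ be functions with $V_{\phi,H+1}=0$. Let $\Delta_{\phi,h}(z,\cdot)$ be regular vectors for $1\le h\le H$, and let $\Delta_{\phi,0}=0$. Define*
$$b_{\phi,h}(z,k)\triangleq V_{\phi,h}(z)-\Delta_{\phi,h}(z,k)-\sum_{y,z'}\bar P_h(y,z'|z,k)\big(y+V_{\phi,h+1}(z')\big)$$
*and $\xi_\phi\triangleq(|b_\phi|-2\varepsilon)_+$. Then there is one flow $f$ of $\bar P$ such that for all these $\phi$,*
$$V_{\phi,0}-\mathrm{val}(f)\le2\theta+12H\varepsilon+\frac{2N}{\theta}\sum f\,\xi_\phi^2. \tag{7}$$

*Proof.* Let $\bar V,\bar Q$ be the optimal values of $\bar P$, and let $g_h=\bar V_h-\bar Q_h\in[0,H]$. Every flow satisfies $\mathrm{val}(f)=\bar V_0-\sum fg$.

**A Test Policy for Each Hypothesis:** Fix $\phi$ and put $e_h=V_{\phi,h}-\bar V_h\le1$. Then
$$e_h-\Delta_{\phi,h}+g_h=b_{\phi,h}+\bar P_he_{h+1}.$$
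At each $(h,z)$ with $h\ge1$, apply Lemma 2 to $g_h(z,\cdot)$, $\Delta_{\phi,h}(z,\cdot)$ and $e_h(z)$. The resulting distributions form a Markov policy. Let $f^\phi$ be its flow, and put $G_\phi=\sum f^\phi g$. Taking expectations under this policy in $\bar P$, (4) gives
$$\Big(1-\frac1{2H}\Big)\mathbb E|e_h|+\frac12\mathbb E g_h\le\mathbb E|b_{\phi,h}|+\mathbb E|e_{h+1}|+2\varepsilon .$$
Multiply by $(1-\frac1{2H})^{H-h}$ and sum over $h=1,\dots,H$. The terms in $e$ telescope, and $(1-\frac1{2H})^H\ge\frac12$. Using $|e_0|\le|b_{\phi,0}|+\mathbb E|e_1|$ and $|b_\phi|\le\xi_\phi+2\varepsilon$, we obtain
$$\tfrac12|e_0|+\tfrac14G_\phi\le\sum f^\phi\xi_\phi+6H\varepsilon. \tag{8}$$

**Counting the Test Policies:** Let $\hat f=\max_\phi f^\phi$ entrywise. We claim that $\sum\hat f\le N$. The point is that the vector $\rho$ used at $(h,z)$ does not depend on $\phi$.

In Setting P, each $(z,k)$ is reached along a unique path. Replacing every action probability on this path by the corresponding entry of $\rho$ shows that step $h$ contributes at most $\bar K^h$. In Setting V, $f_h^\phi(z,k)\le C\mu(\psi_h^{-1}(z))\rho(k)$, so each step $h\ge1$ contributes at most $C\bar K$. Since $\bar K\ge3$, the claim follows.

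**Mixing the Test Policies:** Put $\kappa_\phi=\theta/(\theta+G_\phi)$. Among the convex combinations $\tilde f=\sum_\phi\tau_\phi\kappa_\phi f^\phi$, choose one maximizing $\sum\hat f\ln\tilde f$, where entries with $\hat f=0$ are omitted. The derivative towards each vertex is non-positive, so $\sum\hat f\kappa_\phi f^\phi/\tilde f\le\sum\hat f$. In particular,
$$\sum(f^\phi)^2/\tilde f\le N/\kappa_\phi\qquad\text{for all }\phi .$$
Complete $\tilde f$ to a flow $f\ge\tilde f$ by giving the remaining weight $1-\sum_\phi\tau_\phi\kappa_\phi$ to an optimal policy of $\bar P$. Then $\bar V_0-\mathrm{val}(f)=\sum_\phi\tau_\phi\kappa_\phi G_\phi\le\theta$. By the Cauchy–Schwarz inequality,
$$\sum f^\phi\xi_\phi\le\Big((\theta+G_\phi)\frac N\theta\sum f\xi_\phi^2\Big)^{1/2}\le\frac{\theta+G_\phi}4+\frac N\theta\sum f\xi_\phi^2 .$$
When this is inserted into (8), the terms $G_\phi/4$ cancel. As $V_{\phi,0}-\mathrm{val}(f)\le|e_0|+\theta$, we get (7). □

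### 3.3 Bounds Under a Prior

Now let $(\phi,\mathcal E)$ be drawn from a prior. We would like to apply Lemma 3 to the one-step law of the summaries. In Setting V, however, this law depends on the policy, which Lemma 3 in turn derives from the law. We break the circle with Kakutani's theorem [24]: a correspondence from a non-empty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

**Lemma 4.** *For every finitely supported prior on consistent pairs and every $\theta>0$, there is a plan with*
$$\mathbb E\Big[V^*(\mathcal E)-\sum_hY_h\Big]\le2\theta+12H\varepsilon+\frac{144HN}{\theta}\,\mathrm I(\phi;O),$$
*where $\mathrm I$ denotes mutual information.*

*Proof.* We consider only hypotheses of positive prior probability, and only plans given by Markov policies $\sigma_h(k|z)$.

**The Values:** Put $V_{\phi,0}=\mathbb E[V^*(\mathcal E)|\phi]$ and $V_{\phi,H+1}=0$. For $1\le h\le H$, in Setting V let $V_{\phi,h}(z)$ be the value that $z$ records for $\phi$. In Setting P let
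$$V_{\phi,h}(z)=\mathbb E[V_h^*(S_h)\,|\,\phi,Z_h=z]$$
under the uniform policy, and let it be $0$ if the condition has probability zero. In this setting $Z_h$ contains all earlier summaries and cells, so the policy's probabilities cancel from the conditional law. The same formula therefore holds under every $\sigma$ for which the condition has positive probability.

**The Fixed Point:** Consider tuples $(\sigma,\bar P,(\Delta_\phi),f)$. Here $\sigma$ is a Markov policy, $\bar P$ is a reference model, each $\Delta_{\phi,h}(z,\cdot)$ is regular at the cell that $z$ records for $\phi$ in step $h$, and each $f_h$ is a probability vector. These tuples form a compact convex set. Map each tuple to the set of all $(\sigma',\bar P',(\Delta'_\phi),f')$ in this set with the following properties.

(i) If $Z_h=z$ has positive probability under $\sigma$, then $\bar P'_h(\cdot|z,k)$ is the conditional law of $(Y_h,Z_{h+1})$ given $Z_h=z$, when $\sigma$ is followed before step $h$ and $k$ is chosen in step $h$.

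(ii) If $(\phi,Z_h=z)$ has positive probability under $\sigma$, then $\Delta'_{\phi,h}(z,\cdot)$ is the conditional expectation, given this event, of the vector of cell averages of $\Delta_h(S_h,\cdot)$.

(iii) $f'$ is a flow of $\bar P$ satisfying (7) for all $\phi$, with $\xi_\phi$ computed from $\bar P$, $V_\phi$ and $\Delta_\phi$.

(iv) $\sigma'_h(k|z)\sum_{k'}f_h(z,k')=f_h(z,k)$ for all $h,z,k$.

This set is non-empty. Indeed, the constraints on a row of a reference model are preserved under averaging, and so is regularity at a fixed cell. This settles (i) and (ii). Lemma 3 settles (iii), and (iv) is always solvable.

After multiplication by the probability of the conditioning event, (i) and (ii) become equations that are linear in the primed variables and polynomial in $\sigma$. These equations hold trivially when that probability is zero. Conditions (iii) and (iv) are also linear in the primed variables and continuous in all variables. Hence the values are convex and the graph is closed.

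Take a fixed point and play its policy $\sigma$. By (6), (i), (iv) and induction on $h$, the law of $(Z_h,k_h,Y_h,Z_{h+1})$ is $f_h\bar P_h$. The left side of the lemma thus equals $\mathbb E[V_{\phi,0}]-\mathrm{val}(f)$.

**Bounding the Residuals:** Let
$$X_h=V_{\phi,h}(Z_h)-\Delta_{\phi,h}(Z_h,k_h)-Y_h-V_{\phi,h+1}(Z_{h+1}).$$
Given $Z_h$, the cell $k_h$ is independent of $(\phi,\mathcal E,S_h)$. For $h\ge1$, the Bellman equation and (ii) therefore give
$$\mathbb E[Y_h+V^*_{h+1}(S_{h+1})\,|\,\phi,Z_h,k_h]=\mathbb E[V_h^*(S_h)\,|\,\phi,Z_h]-\Delta_{\phi,h}(Z_h,k_h).$$
It follows that
$$\big|\mathbb E[X_h\,|\,\phi,Z_h,k_h]\big|\le2\varepsilon. \tag{9}$$
In Setting V this is because the recorded values are within $\varepsilon$ of $V^*$. In Setting P the expectation is zero by the tower rule, since $Z_{h+1}$ determines $(Z_h,k_h)$ for $h<H$. For $h=0$, (9) follows from the definition of $V_{\phi,0}$.

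Fix $\phi,h,z,k$. Let $\lambda(y,z')$ be the probability of $(z,k,y,z')$, and let $\lambda'(y,z')$ be its probability given $\phi$. Write $|\lambda|=f_h(z,k)$ and $|\lambda'|$ for the total masses, and put $\chi^2=\sum_{y,z'}(\sqrt\lambda-\sqrt{\lambda'})^2$. We claim that
$$f_h(z,k)\,\xi_{\phi,h}(z,k)^2\le36\chi^2. \tag{10}$$
We may assume $|\lambda|>0$. As a function of $(y,z')$, the variable $X_h$ ranges over an interval of length 2 inside $[-3,1]$. Its mean under $\lambda/|\lambda|$ is $b=b_{\phi,h}(z,k)$. If $|\lambda'|=0$ or $|\lambda'|>4|\lambda|$, then $\chi^2\ge(\sqrt{|\lambda|}-\sqrt{|\lambda'|})^2\ge|\lambda|$, and (10) follows from $|b|\le3$. Otherwise let $b'$ be the mean of $X_h$ under $\lambda'/|\lambda'|$. Then
$$|\lambda|\,|b-b'|=\Big|\sum_{y,z'}(\lambda-\lambda')(X_h-b')\Big|\le2\chi\big(\sqrt{|\lambda|}+\sqrt{|\lambda'|}\big)\le6\chi\sqrt{|\lambda|}.$$
By (9) we have $\xi_{\phi,h}(z,k)\le|b-b'|$, which proves (10).

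The sum of $\chi^2$ over $(z,k)$ is a squared Hellinger distance. It is at most the Kullback–Leibler divergence of the law of $(Z_h,k_h,Y_h,Z_{h+1})$ given $\phi$ from its unconditional law. By data processing, the average of this divergence over $\phi$ is at most $\mathrm I(\phi;O)$. Summing over the $H+1\le2H$ steps gives $\mathbb E\sum f\xi_\phi^2\le72H\,\mathrm I(\phi;O)$. Averaging (7) over $\phi$ completes the proof. □

### 3.4 Bounds Without a Prior

We use the following case of Fan's minimax theorem [25]. If $x$ ranges over a compact convex subset of Euclidean space, $\nu$ ranges over a convex set, and $F(x,\nu)$ is continuous and convex in $x$ and affine in $\nu$, then $\min_x\sup_\nu F=\sup_\nu\min_xF$.

Fix $q$ and describe $(p,q')$ by $x(\phi,o)=p(o)q'(\phi|o)$. The constraints are that $p=\sum_\phi x(\phi,\cdot)$ is a plan and that $x(\phi,o)\ge q(\phi)p(o)/2$. They define a compact convex set. The only non-linear terms of (2) are
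$$\gamma\,\mathcal E(o)\,p(o)\ln\frac{p(o)}{x(\phi,o)},$$
taken to be zero when $p(o)=0$. These are convex, and they are continuous because the ratio lies in $[1,2/q(\phi)]$. The theorem therefore applies, with $\nu$ ranging over finitely supported priors on consistent pairs. In particular, the minimum in Figure 1 is attained.

Given $\nu$, take the plan of Lemma 4 and the update $q'(\cdot|o)=\frac12q+\frac12\nu(\cdot|o)$. Here $\nu(\cdot|o)$ is the posterior of $\phi$, defined as $q$ on records of probability zero. The inequality of arithmetic and geometric means gives
$$\mathbb E\ln\frac{q'(\phi|O)}{q(\phi)}\ge\frac12\,\mathbb E\ln\frac{\nu(\phi|O)}{q(\phi)}\ge\frac12\,\mathrm I(\phi;O).$$
So for $\gamma=288HN/\theta$, the algorithm's choice satisfies $F_{q_t}\le2\theta+12H\varepsilon$ for every consistent pair and in every episode.

Apply this to the true environment and a hypothesis $\phi$ consistent with it, and sum over $t$. The logarithms telescope to $\ln(q_{T+1}(\phi)/q_1(\phi))\le\ln|\Phi|$. Choosing $\theta=12\sqrt{HN\ln|\Phi|/T}$, we arrive at the following bound.

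**Lemma 5.** *Let $\gamma=24\sqrt{HNT/\ln|\Phi|}$. If some hypothesis in $\Phi$ is consistent with the environment, then*
$$\mathbb E[R_T]\le12H\varepsilon T+48\sqrt{HNT\ln|\Phi|}. \tag{11}$$

The argument treats each episode separately. Hence (11) remains true if an adversary changes the environment between episodes, provided that one hypothesis stays consistent throughout.

## 4 Choice of the Parameters

In Sections 4.1 and 4.2 we take $K$ with equality in (3), any $J$ with $2^{-J}\le w$, and $\gamma$ as in Lemma 5. We write $D\triangleq\ln|\Phi|$ and assume $T\ge2$. If a prescribed $\varepsilon$ exceeds $1/2$, the stated bound follows from $R_T\le T$.

### 4.1 Results with a Class of Policies

**Theorem 1.** *In Setting P, let Assumptions 1 and 2 hold and let $\pi^*\in\Phi$. With $\varepsilon=(D/T)^{1/(2+H\zeta)}$,*
$$\mathbb E[R_T]\le c\,(\ln T)^{H/2}\,D^{\frac1{2+H\zeta}}\;T^{\frac{1+H\zeta}{2+H\zeta}},$$
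*where $c$ depends only on $d,H,\alpha,\beta,L,M$.*

*Proof.* By Lemma 1, $\pi^*$ is consistent with the environment. We have $N=O(\varepsilon^{-H\zeta}(\ln T)^H)$ and $\sqrt{\varepsilon^{-H\zeta}TD}=\varepsilon T$. Now apply (11). □

The following consequence extends the square-root bound of [1] from bandits to arbitrary dynamics.

**Corollary 1.** *Let $\pi^*\in\Phi$. Suppose that each $Q_h^*(s,\cdot)$ has a set $\mathcal A^*_h(s)$ of at most $n_0$ maximizers, and that for some $0<c_0\le L$ and all $h,s,a$,*
$$c_0\,\mathrm{dist}(a,\mathcal A^*_h(s))^2\le\Delta_h(s,a)\le L\|a-\pi^*_h(s)\|^2 .$$
*Then $\mathbb E[R_T]=O\big((\ln T)^{H/2}\sqrt{T\ln|\Phi|}\big)$.*

*Proof.* Assumptions 1 and 2 hold with $\ell_h=L$, $\alpha=2$, $\beta=d/2$ and $M=n_0(4L/c_0)^{d/2}$. Thus $\zeta=0$. □

By Lemma 1, an infinite class may be replaced by a $w$-net in the supremum norm. If the policies depend on $n$ bounded parameters in a uniformly Lipschitz way, then $D=O(n\ln T)$, and the bound of Corollary 1 becomes $\tilde O(\sqrt{nT})$. If the states lie in $[0,1]^n$ and $\pi^*$ is only known to be 1-Lipschitz, then $D=O(\varepsilon^{-n/\alpha})$, and (11) gives $\tilde O(T^{1-1/(2+H\zeta+n/\alpha)})$. For non-degenerate maxima this is $\tilde O(T^{(n+2)/(n+4)})$ in every action dimension, even when $V^*$ is discontinuous.

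### 4.2 Results with Policies and Values

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\Phi$ be a finite set of pairs $(\pi,v)$ containing $(\pi^*,V^*)$. Run the algorithm in Setting V with $\varepsilon=(CH^\beta D/T)^{1/(2+\zeta)}$, after rounding all values down to multiples of $\varepsilon$. Then*
$$\mathbb E[R_T]\le c\,H\sqrt{\ln(HT)}\;(CH^\beta D)^{\frac1{2+\zeta}}\;T^{\frac{1+\zeta}{2+\zeta}},$$
*where $c$ depends only on $d,\alpha,\beta,L,M$.*

*Proof.* The rounded true pair is consistent by Lemma 1. We have $HN=O(H^{2+\beta}C\varepsilon^{-\zeta}\ln(HT))$ and $\sqrt{CH^\beta\varepsilon^{-\zeta}TD}=\varepsilon T$. Now apply (11). □

For $d=1$ the exponent of $T$ is $\frac{1+\alpha-\alpha\beta}{1+2\alpha-\alpha\beta}$, exactly that of [1]. For maxima as in Corollary 1, the bound is $O\big(H^{1+d/4}\sqrt{CDT\ln(HT)}\big)$.

If there are only $n$ states, no class has to be supplied. Take $\mu$ uniform and $C=n$, and let $\Phi$ contain every assignment of a grid point and a multiple of $\varepsilon$ to each $(h,s)$. Then $D=O(nH\ln T)$. The bandit rate therefore holds under Assumptions 1 and 2 alone, up to a factor polynomial in $n$, $H$ and $\ln T$.

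### 4.3 When the Exponents Are Unknown

Already for bandits, the optimal rates cannot be attained for all exponents at once [26,27], although Bull [28] obtains square-root regret adaptively for a large class of functions. Our algorithm depends on $\alpha,\beta,L,M$ only through its parameters, and for $\zeta=0$ these can be chosen in advance.

**Corollary 2.** *Take $\varepsilon=1/T$, $J=\lceil\ln^2T\rceil$ and $K=\lceil\ln T\rceil$. For all $\alpha,\beta,L,M$ with $\alpha\beta=d$ there is $T_0$, depending also on $d$ and $H$, such that the following holds for $T\ge T_0$. The expected regret is $O((\ln T)^H\sqrt{DT})$ under the assumptions of Theorem 1, and $O(H\ln(HT)\sqrt{CDT})$ under those of Theorem 2.*

*Proof.* For $\zeta=0$ the right side of (3) does not depend on $T$, and $w$ is polynomial in $1/T$. So both conditions of Lemma 1 hold for large $T$, and (11) applies. □

In all these results, an unknown $T$ is handled by the doubling trick.

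## 5 Lower Bounds on the Regret

We now show that Theorem 1 is tight in both $T$ and $D$, up to logarithmic factors. The construction places a combination lock, as in [29], among the near-optimal actions. Part b) hides the state of the lock behind random observations, an idea also used in [30].

**Theorem 3.** *Let $H\ge1$, $\alpha>0$, $0\le\beta\le d/\alpha$, $L\ge1$ and $M\ge4^d2^\beta$. There is $c>0$ such that for all $1\le n\le T$ there is a family of environments satisfying Assumptions 1 and 2 on which every algorithm has worst-case regret*
$$\mathbb E[R_T]\ge c\,n^{\frac1{2+H\zeta}}\;T^{\frac{1+H\zeta}{2+H\zeta}}.$$
*The family, and a known class $\Phi$ with $\ln|\Phi|=O(n\ln(2T))$, can be chosen in either of the following ways.*

*a) $\Phi$ contains the pair $(\pi^*,V^*)$ of every environment in the family.*

*b) $\Phi$ contains the policy $\pi^*$ of every environment in the family, and Assumption 3 holds with $C=2n$.*

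Taking $n=1$ shows that the improvement in Theorem 2 needs both the values and the bounded densities. Taking $n=H=1$ in a), and appending steps without reward, shows that the exponent of $T$ in Theorem 2 is optimal.

*Proof.* Let $w\le1/2$ be chosen later, and put
$$\kappa=\max\{2,\lfloor w^{-\alpha\zeta/d}\rfloor\},\qquad\delta=\frac{(w/2)^\alpha}{2H}.$$
Then $\kappa w\le1$ and $\frac12w^{-\alpha\zeta/d}\le\kappa\le2w^{-\alpha\zeta/d}$. Partition $[0,\kappa w]^d$ into $\kappa^d$ boxes of side $w$. Let $g(a)$ be the $\alpha$-th power of the distance from $a$ to the nearest center of a box. A *code* is a sequence of $H$ boxes, so there are $\Lambda=\kappa^{dH}$ codes.

Each of $n$ contexts has a secret code. An episode begins with a uniformly random context, which is shown to the learner. Every step pays $(1-g(A_h))/(2H)$. The last step pays in addition one half of a Bernoulli variable. Its mean is $\frac12+2\delta$ if all $H$ actions lay in the boxes of the context's code, and $\frac12$ otherwise. Call a state *good* if all earlier actions followed the code, and *bad* otherwise. Then
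$$\Delta_h(s,a)=\frac{g(a)}{2H}+\delta\,\mathbb I\{s\text{ is good and }a\text{ is outside the }h\text{-th box of the code}\}.$$
Let $\pi^*_h(s)$ be the center of that box. It is optimal in good and bad states alike.

We first check the assumptions. Outside the box we have $\|a-\pi^*_h(s)\|\ge w/2$, so Assumption 1 holds with $\ell_h(s)=1/H$. For Assumption 2 there are two ranges.

- If $u\le w^\alpha$, then $m(\{g<u\})\le\kappa^d(2u^{1/\alpha})^d\le4^dw^{-\alpha\zeta}u^{\beta+\zeta}\le4^du^\beta$.
- If $w^\alpha<u\le1$, then $\kappa w\le2w^{\alpha\beta/d}\le2u^{\beta/d}$, so $m(\{g<u\})\le(\kappa w+u^{1/\alpha})^d\le3^du^\beta$.

Thus $m(\{g<u\})\le4^du^\beta$ for all $u>0$. Since $\Delta_h(s,a)<u/H$ implies $g(a)<2u$, Assumption 2 holds.

Next suppose that the learner sees only contexts and rewards, and draw the codes independently and uniformly. Fix a context and the codes of all other contexts. Let $\mathbb P_j$ be the law of the interaction when this context has code $j$, and let $\mathbb P_0$ be the law when it has no bonus. Let $T_j$ count the episodes with this context in which the learner enters the boxes of $j$. For $\delta\le1/8$, the chain rule gives
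$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le16\delta^2\,\mathbb E_0[T_j],\qquad\text{where }\sum_j\mathbb E_0[T_j]\le T/n .$$
Let $x_{t,j}$ be the probability that the learner would enter the boxes of $j$ if episode $t$ had this context. Nothing about the code is revealed within an episode before the last action. Hence $x_{t,j}$ is the same function of the earlier episodes under all these laws, and $\sum_jx_{t,j}\le1$. As in [12], the inequalities of Pinsker and Jensen yield
$$\frac1\Lambda\sum_j\mathbb E_j[x_{t,j}]\le\frac1\Lambda+\sqrt{\frac{8\delta^2T}{n\Lambda}}\le\frac34,\qquad\text{provided that }\delta^2T\le\frac{n\Lambda}{128}. \tag{12}$$
So in each episode the learner misses the code with probability at least $1/4$. It remains to specify the states.

a) Let the state list the context and the boxes entered so far, with one extra symbol for actions outside all boxes. This gives the learner no new information. The codes determine $(\pi^*,V^*)$, so $|\Phi|=\Lambda^n$ suffices.

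b) Let the state be the context together with a tag from a set of even size $W\ge16HT^2$. For each step, independently choose a uniformly random half of the tags as the good ones. These choices are part of the environment. Each new tag is drawn uniformly from the good or the bad half, according to the state of the lock. Assumption 3 then holds with $C=2n$ and uniform $\mu$. The policy $\pi^*$ ignores the tag, so again $|\Phi|=\Lambda^n$ suffices.

Condition on the codes, the past interaction and the states of the lock. A new tag repeats one seen earlier at the same step with probability at most $2T/W$. Otherwise, by symmetry, it is uniform on the unseen tags. Its law is therefore within total variation distance $2T/W$ of the uniform law. The whole interaction is thus within distance $2HT^2/W\le1/8$ of one in which the tags are independent noise.

In both cases the code is missed with probability at least $1/8$ in each episode. The regret, averaged over the family, is therefore at least $\delta T/8$. Finally set $w^\alpha=c_1(n/T)^{1/(2+H\zeta)}$. Since $\Lambda\ge2^{-dH}w^{-\alpha\zeta H}$, a small enough constant $c_1$ ensures $w\le1/2$, $\delta\le1/8$ and the proviso in (12). This gives the stated bound, and $\ln|\Phi|=ndH\ln\kappa=O(n\ln(2T))$. □

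For $\zeta=0$ we have $\Lambda=2^{dH}$. When $T/n$ is large, we may choose $w$ so that the proviso in (12) is an equality, and the lower bound becomes $\sqrt{2^{dH}nT}/91$. So the constant in Theorem 1 must grow exponentially with $H$, unlike the factor in Theorem 2.

## 6 Conclusions and Future Work

The two conditions at the maximum that govern continuum-armed bandits also determine the optimal rates in continuous-action control. They reduce the continuum to about $\varepsilon^{-\zeta}$ effective actions in each state, however irregular the dynamics and the values are elsewhere. A learner who models only the optimal policy pays this number to the power $H$. A learner who also models the optimal state values pays it once, provided that the transition densities are bounded.

The main limitation is computational. The convex program in Figure 1 is very large, and we do not know whether the rates can be attained efficiently with an optimization oracle for $\Phi$. We have also not determined whether the factor $(\ln T)^{H/2}$ in Theorem 1 is necessary. Finally, Theorem 2 uses a known dominating measure, because Assumption 3 has to survive averaging over environments. Whether the bandit rate can be attained when this measure is unknown remains open.
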